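# Decentralized Command in Military Campaigns: An Approximate Minimax Theorem Uniform in the Number of Commanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the campaign game of McCarthy, Dahan, and White, each of two forces directs $K$ commanders whose battles support one another. Its equilibria can require a secret lottery over the joint orders of all commanders. We prove that, under bounded influence, this coordination loses its value as stages become short, at a rate independent of $K$. Suppose that each pair of opposing commanders changes the state with probability at most $\delta$ per stage, in one of $m$ ways, and that its total influence on the other pairs' transition probabilities is at most $\Lambda\delta$. Suppose also that the stage loss is Lipschitz and that $H=\delta/(1-\gamma)$ is bounded, where $\gamma$ is the discount factor. We construct policies in which headquarters publishes prices and each commander independently plays one small matrix game. Their normalized equilibrium error tends to zero with $\delta$ for fixed $m,\Lambda,H$, and is $O(\log((\Lambda+6)m)/\log(1/\delta))$ if $\Lambda H\le 1/2$. No symmetry, convexity, or geographic structure is required. Under the original monotonicity assumptions, commanders with one axis each need no randomization. We also show that bounded influence cannot be dropped, and that for general orders and losses no error bound polynomial in $m$ decays as a power of $\delta$.

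## 1. Introduction

### 1.1 Motivation

McCarthy et al. (2024) model a campaign as a zero-sum stochastic game in which an action assigns an order to every commander. Their case study produces equilibria that tie these orders together. For example, a ground commander reinforces a canal exactly when a maritime commander attacks nearby waters. They conclude that equilibrium play calls for careful coordination.

This is demanding for both the force and the analyst. Headquarters must draw a joint plan at every stage and deliver it without the enemy learning the draw. The analyst must solve, at every state, a matrix game of size exponential in the number $K$ of commanders.

One may hope that the difficulty disappears when orders are revised often. If a battle is decided with small probability $\delta$ per stage and $\delta K$ is also small, simultaneous decisions are rare and the commanders' problems separate. This reasoning fails for large campaigns. When $\delta K$ is large, every stage decides many battles, and the value function may depend on their outcomes in a complicated way. We therefore ask: *Can a force of arbitrary size dispense with secret coordination among its commanders?*

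### 1.2 Contributions

We answer affirmatively when stages are short, provided that three quantities are bounded: the number of outcomes per commander, the influence of each commander on the others, and the horizon measured in battles. Each force then has a policy under which its commanders randomize independently, and which is nearly optimal against a fully coordinated enemy (Theorem 1). The normalized error does not depend on the number of commanders, objectives, or states. The same theorem shows that the value is approximated by an equation involving $K$ small matrix games per state.

The policies use public prices (Proposition 2), obtained from a regularization of the value function that penalizes both relative entropy and total correlation. When each commander has one axis and the original monotonicity assumptions hold, the policies are deterministic (Corollary 1).

Two negative results delimit the theorem. Without bounded influence, coordination retains a constant value however short the stages are (Counterexample 1). For general orders and losses, no error bound polynomial in the number of outcomes decays as a power of $\delta$ (Theorem 2).

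Section 2 reviews related work and Section 3 defines the game. Section 4 presents the main theorem and the policies, Section 5 gives the lower bound, and Section 6 concludes. Proofs are in Appendix A.

## 2. Literature Review

McCarthy et al. (2024) prove that their value function is isotone and use this to prune the value iteration of Shapley (1953). They also show that the stage game has a pure equilibrium when the entire campaign has one axis. Their reduced action sets remain exponential in the number of commanders.

Teams whose members randomize independently were studied by von Stengel and Koller (1997). The minimax theorem fails for two such teams, and Schulman and Vazirani (2019) bound the resulting gap in static games. For large teams, positive results use symmetry. Sanjari et al. (2022) dispense with common randomness for exchangeable teams under their information structure. Guan et al. (2023) approximate the upper and lower values of games between homogeneous mean-field teams, and show that these values can differ. Jackson and Lacker (2023) remove symmetry in a related problem with a single team. They restrict the agents' information, and their main bounds require convex costs with small cross-derivatives.

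Neyman (2013) and Sorin and Vigeral (2016) study vanishing stage duration for a fixed game. Our equation (2) is of the continuous-time type that arises there. Our contribution is an error bound that is uniform in the size of the game.

Several ingredients have precedents. Steering by a nearby virtual position is due to Krasovskii and Subbotin (1988). Averboukh (2016) extends it to stochastic games, with errors governed by the size of the noise. In our setting one event can change a commander's entire local state, so the noise is not small. Daudin and Seeger (2023) use entropy penalization in a comparison principle for Hamilton–Jacobi equations. Inequality (9) below is a form of the entropic independence of Anari et al. (2022), and we use the sequential coupling of Marton (1986). Our lower bound adapts the idea of linked time stamps (Haber and Stornetta 1991) and uses a tournament of Erdős (1963).

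To our knowledge, no earlier result closes the gap between two heterogeneous, interacting teams uniformly in their size as stages shorten.

## 3. Problem Description

### 3.1 Campaign Model

We call the model of McCarthy et al. (2024) an *attack–reinforce campaign*. Objectives are arranged in paths called axes, which the two players enter from opposite ends. Each objective is held by one player. The axes are divided among $K$ pairs of opposing commanders.

At each stage, a commander may attack or reinforce one objective on its axes, provided that its side holds all objectives on the way there. Attacks succeed independently, with probabilities that depend on reinforcement and on the entire state. Player 1 pays the total weight of the objectives held by Player 2.

Their two monotonicity assumptions, which we need only for Corollary 1, are as follows.

- **(M1)** Holding more objectives never lowers a player's probabilities of attacking or reinforcing successfully.
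- **(M2)** With the control of all other objectives fixed, the two players' probabilities of taking a given objective from a reinforcing opponent sum to at most one.

### 3.2 Stochastic Game Formulation

We work in the following broader class, whose members we call *campaigns*. Logarithms are natural.

**State space:** The state is $s=(s_1,\dots,s_K)\in\mathcal S=\prod_c\mathcal S_c$, where each $\mathcal S_c$ is finite. Let $d(s,z)$ count the coordinates in which $s$ and $z$ differ. Lipschitz constants refer to $d$.

**Action spaces:** Player $i$'s commander in pair $c$ selects an order from a finite nonempty set that depends only on $s_c$.

**Transition probabilities:** Each pair has events $0,1,\dots,m$, where $m\ge1$. Event $e$ sends $s_c$ to a local state $s_c\cdot e$, and $s_c\cdot0=s_c$. Given the state and all orders, the events $w_c$ are independent. Under orders $a,b$ in pair $c$, the law of $w_c$ is $g_c(\cdot\mid s,a,b)$. The next state is $s\cdot w=(s_c\cdot w_c)_c$.

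For states with $s_c=z_c$, put
$$\Delta_c(s,z)=\max_{a,b}\sum_{e=1}^m|g_c(e\mid s,a,b)-g_c(e\mid z,a,b)|.$$

**Assumption 1 (short stages).** *For some $\delta\in(0,1)$, we always have $g_c(0\mid s,a,b)\ge1-\delta$.*

**Assumption 2 (bounded influence).** *For some $\Lambda\ge0$, whenever $s$ and $z$ differ only in coordinate $c_0$, we have $\sum_{c\ne c_0}\Delta_c(s,z)\le\Lambda\delta$.*

Changing one coordinate at a time gives
$$\sum_{c:\,s_c=z_c}\Delta_c(s,z)\le\Lambda\delta\,d(s,z).\tag{1}$$
If each pair affects at most $r$ others, we may take $\Lambda=2r$. If each pair affects all others by $O(\delta/K)$, then $\Lambda=O(1)$.

**Stage loss:** The loss $L:\mathcal S\to[0,K]$ is $1$-Lipschitz. Player 1 minimizes, and Player 2 maximizes,
$$V(s,\pi^1,\pi^2)=\mathbb E\sum_{t\ge0}\gamma^tL(s^{(t)}),\qquad s^{(0)}=s,\quad 0<\gamma<1.$$
We write $V^*$ for the value and measure errors relative to $\bar V=K/(1-\gamma)$. The horizon measured in battles is $H=\delta/(1-\gamma)$. Shortening the stages of a given conflict reduces $\delta$ while $m$, $\Lambda$, and $H$ stay bounded.

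**Decentralized policies:** A stationary policy is *decentralized* if, at every state, its commanders draw their orders independently. Their mixed strategies may depend on the whole state. A stationary profile is an *$\eta$-Markov perfect equilibrium* ($\eta$-MPE) if no player gains more than $\eta$ by deviating, from any initial state. Deviations may correlate orders freely.

An attack–reinforce campaign belongs to this class once the weights are scaled so that each pair's objectives weigh at most one in total. An event specifies, for each player, the axis on which it captures an objective, if any. With at most $n$ axes per commander, $m\le n^2+2n$ regardless of their lengths. Assumption 1 holds if every attack succeeds with probability at most $\delta/2$.

## 4. Solution Methodology

### 4.1 Factored Value Iteration

Given prices $p\in\mathbb R^m$, the *local game* of pair $c$ at state $s$ is the matrix game with entries $\sum_{e=1}^m g_c(e\mid s,a,b)p(e)$. Let $v_c(s,p)$ be its value.

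For $W:\mathcal S\to\mathbb R$, let $D_cW(s)\in\mathbb R^m$ list the changes in $W$ caused by each nonzero event of pair $c$ alone. Define
$$\mathcal RW(s)=L(s)-(1-\gamma)W(s)+\gamma\sum_cv_c(s,D_cW(s)).$$
The *factored equation* is
$$\mathcal RU=0.\tag{2}$$
We solve it by starting from $U^{(0)}=0$ and iterating
$$U^{(t+1)}=U^{(t)}+\frac{\mathcal RU^{(t)}}{1-\gamma+\gamma K}.$$

**Proposition 1.** *Under Assumptions 1 and 2, equation (2) has a unique solution $U$. For $u>0$ and $t=\lceil uK/(1-\gamma)\rceil$, the function $U^{(t)}$ is $e^{\Lambda Hu}/(1-\gamma)$-Lipschitz, and*
$$\|U^{(t)}-U\|_\infty\le e^{-u}\bar V,\qquad\|\mathcal RU^{(t)}\|_\infty\le e^{-u}K.$$
*If $\Lambda H<1$, then $U$ is $1/((1-\gamma)(1-\Lambda H))$-Lipschitz.*

Equation (2) treats events in different pairs as if they never occurred together. We next show that it remains accurate when arbitrarily many of them do.

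### 4.2 Decentralized Equilibria

Set
$$\omega=\frac{32\log((\Lambda+6)m)}{\log(1/\delta)}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\omega<1$. Let*
$$\varepsilon=(4+H)\,\omega^{1/(1+\Lambda H)}.$$
*There are decentralized policies $\hat\pi^1,\hat\pi^2$ such that, for every state $s$ and all policies $\pi^1,\pi^2$, including correlated and history-dependent ones,*
$$V(s,\hat\pi^1,\pi^2)-\varepsilon\bar V\;\le\;U(s)\;\le\;V(s,\pi^1,\hat\pi^2)+\varepsilon\bar V.\tag{3}$$
*In particular, $\|V^*-U\|_\infty\le\varepsilon\bar V$ and $(\hat\pi^1,\hat\pi^2)$ is a $2\varepsilon\bar V$-MPE. If $\Lambda H<1$, the same conclusions hold with $\varepsilon=(2+H)\omega/(1-\Lambda H)$.*

Neither $K$ nor the size of any state or action space enters $\varepsilon$. For fixed $m,\Lambda,H$, the error tends to zero with $\delta$ even when $\Lambda H$ is large. Some bound on influence is necessary, however, even under (M1) and (M2).

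**Counterexample 1.** Fix $\delta\le1/10$ and $\gamma=1-\delta$, so that $H=1$. Consider an attack–reinforce campaign with three families of $N$ pairs each, in which every axis has one objective.

- In family I, each pair has a northern and a southern objective, initially held by Player 2. Player 1's attacks succeed with probability $\delta$ while Player 2 holds nothing in family II.
- In family II, each pair has a northern and a southern objective, initially held by Player 1. Player 2's attacks succeed with probability $\delta$ while Player 1 holds nothing in family I.
- In family III, each pair has one objective of weight one, initially held by Player 2. Player 1's attacks succeed with probability $\delta$ unless there is a *breakthrough*. This means that on one side, north or south, Player 2 holds at least $2\delta N/3$ objectives of family II and Player 1 holds fewer than $2\delta N/3$ of family I.

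All other success probabilities and weights are zero. Both (M1) and (M2) hold. Let $N\to\infty$.

Suppose that Player 1 is decentralized. On one side, it expects at most $\delta N/2$ first-stage captures in family I. Player 2 sends all of family II to that side. By the law of large numbers, a breakthrough occurs with probability $1-o(1)$, and it is permanent. The expected loss is at least $(1-\delta-o(1))N/(1-\gamma)$.

Now let Player 1 send all of family I to a side chosen by one secret coin, and always attack in family III. With probability $1-o(1)$, Player 2's attacks are disabled after the first stage. At most one side receives more than $N/2$ of those attacks, so with probability at least $1/2-o(1)$ no breakthrough ever occurs. The expected loss is at most
$$\Big(\frac12+\frac1{2(2-\delta)}+o(1)\Big)\frac N{1-\gamma}.$$
For large $N$, every decentralized policy of Player 1 therefore concedes at least $\bar V/25$ beyond the value. △

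### 4.3 Price-Directed Orders

Let $W$ be $\kappa$-Lipschitz, with $\kappa>0$. The differences $D_cW(s)$ need not describe the combined effect of many simultaneous events, so we compute prices from a regularization of $W$. Headquarters evaluates the state as if a sparse random vector $\xi\in\{0,\dots,m\}^K$ of further events were pending.

Put $\zeta=\delta^{1/8}$ and $\theta=\kappa/\log(1/\zeta)$. Let $\mu$ be the product law with $\mu_c(e)=\zeta^2\mu_c(0)$ for $e\ge1$. For a law $\nu$ of $\xi$ and a product law $q$, define
$$J_s(\nu,q)=\mathbb E_\nu W(s\cdot\xi)+\theta\,\mathrm{KL}(\nu\|\mu)+\theta\,\mathrm{KL}(\nu\|q),\qquad\Phi(s)=\min_{\nu,q}J_s(\nu,q).\tag{4}$$
Here $\mathrm{KL}$ is relative entropy. For fixed $\nu$, the best $q$ is the product of its marginals, so the last term penalizes the total correlation of $\nu$.

Fix a minimizer $(\nu,q)$ at each state. Lemma 1 shows that $q$ has full support. The *prices* are
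$$p_c(e)=\theta\log\frac{\zeta^2q_c(0)}{q_c(e)},\qquad 1\le e\le m.\tag{5}$$

**Algorithm 1 (price-directed policy $\hat\pi^1$).** At state $s$:

1. Headquarters solves (4) and publishes the prices (5).
2. Each commander $c$ selects an optimal mixed strategy in its local game with prices $p_c$.
3. The commanders draw their orders independently.

Player 2's policy $\hat\pi^2$ is obtained by exchanging roles and replacing $(L,W)$ with $(K-L,\bar V-W)$.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold and $\omega\le1$. For all $s,\pi^1,\pi^2$, both $V(s,\hat\pi^1,\pi^2)-W(s)$ and $W(s)-V(s,\pi^1,\hat\pi^2)$ are at most*
$$\frac{\|\mathcal RW\|_\infty}{1-\gamma}+\omega\big(1+(1-\gamma+\delta)\kappa\big)\bar V.$$

The correlation penalty is the key to the proof. It ensures that observing a few pending events reveals little about a typical other one. The actual events of a stage can then be coupled with a small sample of the pending ones, which bounds their combined effect on $\Phi$ by the sum of their prices, up to a small error. Since the prices are functions of the state, the enemy gains nothing by reading them.

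**Corollary 1.** *In an attack–reinforce campaign that satisfies the hypotheses of Theorem 1, (M1), and (M2), and has one axis per commander, the policies in Theorem 1 can be chosen deterministic.*

Thus the single-axis pure equilibrium of McCarthy et al. (2024) has an approximate counterpart for any number of interdependent axes. In these campaigns, the guarantee holds even if the enemy reads every order before choosing its own.

## 5. Limits of Decentralization

For a fixed number of commanders, simultaneous events have probability $O(\delta^2)$. One might therefore expect Theorem 1 to hold with a power of $\delta$ and a polynomial dependence on $m$. This is false.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For arbitrarily small $\delta$ and every integer $m\ge\log^C(1/\delta)$, some campaign satisfies Assumptions 1 and 2 with $\Lambda=0$ and $H\le1$, and has no decentralized $\varepsilon\bar V$-MPE for*
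$$\varepsilon=\frac{\delta^{C/\log m}}{\log^C(1/\delta)}.$$

Taking $m=\lceil\log^C(1/\delta)\rceil$ gives $\varepsilon=\delta^{o(1)}$. This excludes every bound $O(m^a\delta^b)$ with fixed $a$ and $b>0$.

Both theorems are governed by the ratio $x=\log(1/\delta)/\log m$. In the range of Theorem 2, the worst-case error lies between $e^{-Cx}/\log^C(1/\delta)$ and $O(1/x)$.

The construction uses orders richer than attack and reinforce, and a loss that is not additive. Its idea is that a player can write time stamps into the state. Many small advantages from answering the opponent's mixed strategy can then accumulate.

## 6. Conclusion

We have shown that public prices can replace secret coordination in campaigns of any size, provided that stages are short and that influence, local outcomes, and the horizon in battles are bounded. In the same regime, the exponentially large stage game can be replaced by one small game per commander.

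The guarantee is asymptotic, and its constants are too large to certify the case study of McCarthy et al. (2024). It does not yield a polynomial-time algorithm, because the state space and problem (4) remain exponentially large. Our upper and lower bounds do not match. Determining the exact rate for fixed $m$, particularly for attack–reinforce campaigns, remains open.

## Appendix A: Proofs of Statements

### A.1 Proof of Proposition 1

Let $\Psi_cW(s)=W(s)+v_c(s,D_cW(s))$. This is the value of the one-stage game with terminal payoff $W$ in which only pair $c$ has events. It is monotone and nonexpansive in $W$. The iteration applies the map
$$\Psi W=\frac{L+\gamma\sum_c\Psi_cW}{1-\gamma+\gamma K}.$$
This map preserves the range $[0,\bar V]$ and is a contraction with modulus
$$\lambda=\frac{\gamma K}{1-\gamma+\gamma K}\le1-\frac{1-\gamma}K.$$
Hence $U$ exists and is unique. Moreover, $\|U^{(t)}-U\|_\infty\le\lambda^t\bar V$ and $\|\mathcal RU^{(t)}\|_\infty\le\lambda^t\|L\|_\infty$, where $\lambda^t\le e^{-u}$.

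Let $W$ be $\kappa$-Lipschitz, and let $s,z$ differ only at $c_0$. For $c\ne c_0$, the matrices defining $\Psi_cW(s)$ and $\Psi_cW(z)$ differ entrywise by at most $\kappa+\kappa\Delta_c(s,z)$. For $c=c_0$, all states involved differ only at $c_0$, so the two values differ by at most $\kappa$. Thus $\Psi W$ has Lipschitz constant at most
$$\frac{1-\lambda}{1-\gamma}+\lambda\Big(1+\frac{\Lambda\delta}K\Big)\kappa.$$
By induction, the constant of $U^{(t)}$ is at most $(1+\Lambda\delta/K)^{t-1}/(1-\gamma)\le e^{\Lambda Hu}/(1-\gamma)$. If $\Lambda H<1$, the recursion preserves the bound $1/(1-\gamma-\gamma\Lambda\delta)$, which gives the last claim. ∎

### A.2 Proof of Proposition 2

Write $M=(\Lambda+6)m$. Since $\omega\le1$, we have $\zeta\le M^{-4}$. We use $\mathrm{Ent}$ for Shannon entropy, $I$ for mutual information, and $|\xi|$ for the number of nonzero coordinates of $\xi$.

Since $d(s\cdot\xi,z\cdot\xi)\le d(s,z)$, the function $\Phi$ is $\kappa$-Lipschitz. Taking $\nu=q=\mu$ gives
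$$\Phi\le W+\kappa m\zeta^2K.\tag{6}$$

We fix a state $s$ throughout the next three lemmas.

**Lemma 1.** *Problem (4) has a minimizer. For any minimizer $(\nu,q)$, the law $q$ is the product of the marginals of $\nu$, and for all $c$ and $e\ge1$,*
$$\mathbb E_\nu\Big[\exp\frac{p_c(e)-D_cW(s\cdot\xi)(e)}{2\theta}\;\Big|\;\xi_c=0\Big]=1.\tag{7}$$
*Moreover, $|p_c(e)|\le\kappa$, $q_c(0)\ge1/2$, $q_c(e)\ge\zeta^3/2\ge\delta$, and $\mathbb E_\nu|\xi|\le m\zeta K$. For every law $\nu'$ with marginals $\nu'_c$,*
$$J_s(\nu',q)=\Phi(s)+2\theta\,\mathrm{KL}(\nu'\|\nu),\tag{8}$$
$$\sum_c\mathrm{KL}(\nu'_c\|q_c)\le2\,\mathrm{KL}(\nu'\|\nu).\tag{9}$$

*Proof.* For every product law $q$,
$$\mathrm{KL}(\nu'\|q)=\mathrm{KL}\Big(\nu'\,\Big\|\,\bigotimes_c\nu'_c\Big)+\sum_c\mathrm{KL}(\nu'_c\|q_c).\tag{10}$$
After minimizing over $q$, the objective is therefore a linear function of $\nu$ plus $\theta(\sum_c\mathrm{Ent}(\nu_c)-2\,\mathrm{Ent}(\nu))$. It is continuous, so a minimizer exists.

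Suppose that $\nu_c(e)=0$ for some $e\ge0$. Move mass $t$ from a support point to the point obtained by setting its coordinate $c$ to $e$. Both $\mathrm{Ent}(\nu)$ and $\mathrm{Ent}(\nu_c)$ increase by $t\log(1/t)+O(t)$, and the other marginals are unchanged. The objective decreases for small $t$, a contradiction. Hence $q$ has full support.

The law $\nu$ minimizes $J_s(\cdot,q)$. The Gibbs variational formula gives (8), with
$$\nu(\xi)\propto\sqrt{\mu(\xi)q(\xi)}\;e^{-W(s\cdot\xi)/(2\theta)}.$$
Combining (8) and (10) with $J_s(\nu',\bigotimes_c\nu'_c)\ge\Phi(s)$ gives (9).

Let $o=q_c(e)/q_c(0)$. Changing $\xi_c$ from $0$ to $e$ multiplies $\nu(\xi)$ by $\zeta\sqrt o\,\exp(-D_cW(s\cdot\xi)(e)/(2\theta))$. The mean of this factor given $\xi_c=0$ equals $o$, which is (7).

By (7), $p_c(e)$ lies between the smallest and largest values of $D_cW(\cdot)(e)$. Thus $|p_c(e)|\le\kappa$ and $o=\zeta^2e^{-p_c(e)/\theta}\in[\zeta^3,\zeta]$. The remaining bounds follow from $m\zeta\le1$ and $\zeta^5\le1/2$. ∎

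The next lemma bounds the combined effect of simultaneous events by their prices.

**Lemma 2.** *Let $w_1,\dots,w_K$ be independent events with laws $h_c$ satisfying $h_c(0)\ge1-\delta$. Then*
$$\mathbb E\,\Phi(s\cdot w)\le\Phi(s)+\sum_c\sum_{e\ge1}h_c(e)p_c(e)+\delta K\big(4\theta+4\kappa\sqrt\zeta\big).$$

*Proof.* Draw $\xi\sim\nu$. Independently for each $c$, if $\xi_c=e\ne0$, set $Y_c=e$ with probability $h_c(e)/q_c(e)$, which is at most one by Lemma 1. In all other cases set $Y_c=0$. Then $Y_c$ has law $h_c$.

We first bound the information carried by $Y$. The channel from $\xi$ to $Y$ acts independently on coordinates, so $I(\xi;Y)\le\sum_cI(\xi_c;Y_c)$. Given $Y_c=e\ne0$, we know that $\xi_c=e$. Given $Y_c=0$, the law of $\xi_c$ is pointwise at most $q_c/h_c(0)$. Since $h_c(0)\log(1/h_c(0))\le\delta$,
$$I(\xi;Y)\le\delta K+\sum_c\sum_{e\ge1}h_c(e)\log\frac1{q_c(e)}\le\delta K\Big(1+\log\frac2{\zeta^3}\Big)\le\frac{3\delta K}\zeta.\tag{11}$$

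Next we bound $\mathbb E\,\Phi(s\cdot Y)$. Let $\nu_y$ be the law of $\xi$ given $Y=y$. Obtain $\xi'$ from $\xi\sim\nu_y$ by resetting to zero the coordinates where $y_c\ne0$, and call its law $\nu'_y$. This operation preserves entropy, and $(s\cdot y)\cdot\xi'=s\cdot\xi$. Therefore
$$\Phi(s\cdot y)\le J_{s\cdot y}(\nu'_y,q)=J_s(\nu_y,q)+\theta\sum_{c:\,y_c\ne0}\log\frac{\zeta^2q_c(y_c)}{q_c(0)}.$$
Average over $y$, and apply (8) and the first inequality of (11):
$$\begin{aligned}\mathbb E\,\Phi(s\cdot Y)-\Phi(s)&\le2\theta I(\xi;Y)+\theta\sum_c\sum_{e\ge1}h_c(e)\log\frac{\zeta^2q_c(e)}{q_c(0)}\\&\le2\theta\delta K+\sum_c\sum_{e\ge1}h_c(e)\Big(p_c(e)+2\theta\log\frac1{q_c(0)}\Big)\\&\le\sum_c\sum_{e\ge1}h_c(e)p_c(e)+4\theta\delta K.\end{aligned}$$

It remains to replace $Y$ by $w$. Applying (9) to $\nu_y$ and averaging gives
$$\sum_cI(\xi_c;Y)\le2I(\xi;Y).\tag{12}$$
Couple $Y$ and $w$ one coordinate at a time, using a maximal coupling of $h_c$ and the law of $Y_c$ given $Y_{<c}$. By Pinsker's and Jensen's inequalities,
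$$\mathbb P(Y_c\ne w_c)\le\sum_{e\ge1}\frac{h_c(e)}{q_c(e)}\,\mathbb E\big|\mathbb P(\xi_c=e\mid Y_{<c})-q_c(e)\big|\le\frac{2\delta}{\zeta^3}\sqrt{\frac{I(\xi_c;Y)}2}.$$
Sum over $c$, and use Cauchy–Schwarz, (12), (11), and $\sqrt\delta=\zeta^4$:
$$\sum_c\mathbb P(Y_c\ne w_c)\le\frac{2\delta}{\zeta^3}\sqrt{K\,I(\xi;Y)}\le4\delta K\sqrt\zeta.$$
The lemma follows because $\Phi$ is $\kappa$-Lipschitz. ∎

The last lemma shows that the prices inherit one side of the factored equation.

**Lemma 3.**
$$L(s)+\gamma\sum_cv_c(s,p_c)\le(1-\gamma)\Phi(s)+\|\mathcal RW\|_\infty+m\zeta K+\delta K\big(2\theta\log(m+1)+(\Lambda+2)\kappa m\zeta\big).$$

*Proof.* Let $z=s\cdot\xi$ with $\xi\sim\nu$. If $\xi_c=0$, comparing the two local games entrywise gives
$$v_c(s,p_c)\le v_c(z,D_cW(z))+\kappa\Delta_c(s,z)+\delta\max_{e\ge1}\big(p_c(e)-D_cW(z)(e)\big)^+.$$
The maximum is at most
$$2\theta\log\Big(1+\sum_{e\ge1}\exp\frac{p_c(e)-D_cW(z)(e)}{2\theta}\Big).$$
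By (7) and Jensen's inequality, its mean given $\xi_c=0$ is at most $2\theta\log(m+1)$.

If $\xi_c\ne0$, both local values lie in $[-\delta\kappa,\delta\kappa]$. Summing over $c$ and using (1),
$$\sum_cv_c(s,p_c)\le\mathbb E\sum_cv_c(z,D_cW(z))+2\theta\delta K\log(m+1)+(\Lambda+2)\delta\kappa\,\mathbb E|\xi|.$$
Now substitute $\gamma\sum_cv_c(z,D_cW(z))=\mathcal RW(z)-L(z)+(1-\gamma)W(z)$. The lemma follows from $\mathbb EW(z)\le\Phi(s)$, $L(s)-L(z)\le|\xi|$, and $\mathbb E|\xi|\le m\zeta K$. ∎

We now prove the proposition. Since $M\delta^{1/16}\le\delta^{1/32}\le12/\log(1/\delta)$, we have $m\zeta\le\omega$. Using also $m+1\le M/3$ and $M\ge6$,
$$4\theta+2\theta\log(m+1)+\kappa\big(4\sqrt\zeta+(\Lambda+2)m\zeta\big)\le\kappa\,\frac{16\log(m+1)+44}{\log(1/\delta)}\le\kappa\omega.$$

Under $\hat\pi^1$ and any joint action of Player 2, the events are independent. Their laws satisfy $\sum_{e\ge1}h_c(e)p_c(e)\le v_c(s,p_c)$. Lemmas 2 and 3 give
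$$L(s)+\gamma\,\mathbb E\,\Phi(s\cdot w)\le\Phi(s)+\|\mathcal RW\|_\infty+\omega K(1+\delta\kappa).$$
Apply this at stage $t$, multiply by $\gamma^t$, take expectations, and sum over $t$. Together with (6), this proves the bound for Player 1.

Exchanging roles changes the sign of $\mathcal RW$, by the minimax theorem for the local games. The bound for Player 2 follows. ∎

### A.3 Proof of Theorem 1

Choose $u>0$ with $e^{-u}=\omega^{1/(1+\Lambda H)}$. Apply Proposition 2 to the iterate $W=U^{(t)}$ of Proposition 1, with $\kappa=e^{\Lambda Hu}/(1-\gamma)$. The error relative to $U$, divided by $\bar V$, is at most
$$2e^{-u}+\omega\big(1+(1+H)e^{\Lambda Hu}\big)\le(4+H)e^{-u}.$$
If $\Lambda H<1$, we may instead take $W=U$ and $\kappa=1/((1-\gamma)(1-\Lambda H))$. This proves (3) in both cases.

By (3), both $V^*(s)$ and $V(s,\hat\pi^1,\hat\pi^2)$ are within $\varepsilon\bar V$ of $U(s)$. Hence no deviation gains more than $2\varepsilon\bar V$. ∎

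### A.4 Proof of Corollary 1

Order states by the set of objectives that Player 2 holds. The induction step in the proof of Theorem 1 of McCarthy et al. (2024) shows the following: under (M1) and (M2), the value of the one-stage game with an isotone terminal payoff is isotone.

Making all attacks outside pair $c$ fail preserves (M1) and (M2), and turns that one-stage value into $\Psi_cW$. Hence every $U^{(t)}$, and also $U$, is isotone. By (7), a capture by Player 1 alone has a nonpositive price, and a capture by Player 2 alone has a nonnegative price.

On a single axis, each player can attack at most one objective. Given these signs, all its other orders are weakly dominated by one order, *def*: reinforce the threatened objective if possible, and otherwise do nothing. If either player cannot attack, the local game has a pure saddle point.

Otherwise the remaining $2\times2$ matrix satisfies
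$$R(\mathit{atk},\mathit{def})\le R(\mathit{def},\mathit{def})=0\le R(\mathit{def},\mathit{atk}).$$
As in Proposition 2 of McCarthy et al. (2024), a saddle point is $(\mathit{atk},\mathit{def})$, $(\mathit{atk},\mathit{atk})$, or $(\mathit{def},\mathit{atk})$, according to whether $R(\mathit{atk},\mathit{atk})$ lies below, between, or above the two outer terms. Algorithm 1 may therefore select pure strategies. The argument for Player 2 is symmetric. ∎

### A.5 Proof of Theorem 2

We give each player a response to any decentralized policy, and show that the two responses lead to sets of states that are far apart. The loss will then be a truncated distance to one of these sets.

*Step 1: The dynamics.* Let $k$ be a sufficiently large integer, and set
$$T=k^k,\quad\varphi=k^{-7},\quad\delta=\varphi/T,\quad\gamma=1-10/T,\quad\beta=10^{-7},\quad C_0=7+64/\beta,\quad Q=k^{C_0}.$$
Take $C=6C_0$ and $B=\lfloor\log m/(3C_0\log k)\rfloor$. Then $B\ge1$, because $m\ge\log^C(1/\delta)\ge k^C$.

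There are $\lceil k/B\rceil$ groups $G_0,G_1,\dots$ of pairs, with $|G_l|=2^lN$. Here $N$ is a multiple of $T$, and is sufficiently large given $k$ and $m$. For each *level* $0\le j<k$, let
$$Y_j=G_{\lfloor j/B\rfloor},\qquad X_j=\bigcup_{l\le j/B}G_l,\qquad n_j=\delta k^j|Y_j|.$$
Thus $|X_j|\le2|Y_j|$. Let $X_k$ contain all pairs. A *$j$-slot* is an interval of stages $[uk^j,(u+1)k^j)$, identified with its index $u\ge0$.

Fix a finite tournament $\mathcal T$ in which any set of at most 50 vertices is beaten by a common vertex (Erdős 1963). An order in pair $c$ consists of a vertex of $\mathcal T$ and one *letter* from $\{1,\dots,Q\}$ for each level $j$ with $c\in Y_j$.

Every pair starts blank. At each stage, a blank pair is *resolved* with probability $\delta$, whatever the orders. It then permanently records both orders of that stage. This requires at most $(Q^B|\mathcal T|)^2\le m$ nonzero events. We have $\Lambda=0$ and $H\le1$, and the resolution times do not depend on the policies.

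*Step 2: Time stamps.* For each level $j$, cut every group in $X_j$ into blocks of $k^{k-j}$ pairs. A level-$j$ *report* is a union of blocks that contains at most a fraction $2\varphi$ of each group. There are at most $2n_j/\varphi$ blocks, and a report uses at most $4n_j$. Hence there are at most $(e/(2\varphi))^{4n_j}\le k^{32n_j}$ reports. Assign each an independent uniform *word* in $\{1,\dots,Q\}^{Y_j}$.

With probability tending to one as $N\to\infty$:

**(a)** Every stage $t<T$ resolves between $0.99\delta|G_l|$ and $1.01\delta|G_l|$ pairs of each group $G_l$.

Let $P_{j,t}$ contain the pairs of $Y_j$ resolved in the $k^{j+2}$ stages before $t$. Under (a), $|P_{j,t}|\le2k^2n_j$ for $t<T$. In a list of $k^3$ distinct level-$j$ reports, a *repeat* is a report together with a position in $P_{j,t}$ at which its word agrees with an earlier word of the list.

Put $r=\lceil\beta k^3n_j/2\rceil$. There are at most $k^{64r/\beta}$ lists. Given resolution times satisfying (a), the probability that some list has at least $r$ repeats is at most
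$$k^{64r/\beta}\Big(\frac{2ek^5n_j}r\Big)^r\Big(\frac{k^3}Q\Big)^r\le k^{-r}.$$
This tends to zero with $N$. We can therefore fix the words so that, with probability at least $0.99$, (a) holds and no such list exists for any $j$ and any $t<T$. Call this event $E$.

A level-$j$ report is *legible* at stage $t$ if the level-$j$ letters recorded for one of the players agree with its word on at least $\beta n_j$ pairs of $P_{j,t}$. If $k^3$ reports were legible for the same player, they would have at least $\beta k^3n_j-|P_{j,t}|$ repeats. This is impossible on $E$. On that event, the legible reports of all levels thus cover at most a fraction $k\cdot2k^3\cdot2\varphi=4k^{-3}$ of each group.

Call a pair *exposed* if it belongs to a report that is legible at the stage when the pair is resolved.

*Step 3: The responses.* Against a decentralized policy, a player may *sign* as follows.

- Throughout each $j$-slot, its level-$j$ letters spell the word of the report formed by the blocks containing a pair resolved in the preceding $j$-slot. Under (a), this is a valid report before stage $T$. In the first slot, or if the report is invalid, it uses the empty report.
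- Call a vertex *heavy* at a stage if the expected number of opposing commanders in $G_0$ naming it is at least $0.02N$. There are at most 50 heavy vertices. All the signer's commanders name one vertex that beats them all.

Call a play *typical* if (a) and the following hold at every stage $t<T$.

**(b)** At most $5k^{-3}\delta|G_l|$ exposed pairs of each group $G_l$ are resolved.

**(c)** Any vertex recorded for the signer's opponent by at least $0.04n_0$ pairs of $G_0$ resolved at that stage is heavy.

Legibility depends only on earlier stages, and the opponent's commanders randomize independently. Chebyshev's inequality, applied conditionally at each stage, shows that a play is typical with probability at least $0.98$ for large $N$. This holds uniformly over decentralized policies.

Let $Z_i$ be the set of states reached at a stage in $[T/1000,T]$ by some typical play in which Player $i$ signs. We claim that
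$$d(Z_1,Z_2)>D:=\varphi^2N.\tag{13}$$

*Step 4: Choosing a reference pair.* Suppose that (13) fails. For $i=1,2$, take a typical play $i$ in which Player $i$ signs, stopped at $T_i\in[T/1000,T]$, such that the final states are within distance $D$. We write $-i$ for the other index.

Call a pair *regular* if it is resolved in both stopped plays, has the same record in both, and is exposed in neither. In each group $G_l$, the number of irregular pairs resolved in some play is at most
$$D+10k^{-3}\delta T|G_l|\le11k^{-3}\delta T|G_l|.$$

Call a $j$-slot of a play *bad* if it resolves more than $0.01n_j$ irregular pairs of $Y_j$. Each play has at most $1100k^{-3}T/k^j$ bad $j$-slots. Call a stage *clean* if, for every $j$, no bad $j$-slot comes within $40k^{j+1}$ stages of it. All but $O(T/k)$ stages are clean.

Let $\tau_i(c)$ be the resolution time of $c$ in play $i$. For each $i$, at most a quarter of the regular pairs of $G_0$ have $\tau_i$ unclean or outside $[0.1T_i,0.9T_i]$. We can thus choose a regular $f\in G_0$ for which both times are clean and lie in these intervals. Put $t_i(c)=\tau_i(c)-\tau_i(f)$.

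*Step 5: Synchronizing the plays.* We prove the following by downward induction on $j$.

**(S$_j$)** For every regular $c\in X_j$ and each $i$, if $|t_i(c)|\le40k^j$, then $|t_{-i}(c)|\le2|t_i(c)|+10k^j$.

Statement (S$_k$) is trivial. Assume (S$_{j+1}$), write $\rho=k^{j+1}$ and $n=n_j$, and let "slot" mean $j$-slot. Let $u_i(c)$ be the slot containing $\tau_i(c)$.

A slot of play $i$ is *near* if it lies within $40\rho$ of $\tau_i(f)$, and *full* if it lies in $[0,T_i)$. By cleanliness, a full near slot $u$ resolves between $0.98n$ and $1.01n$ regular pairs of $Y_j$. Let $r_i(u)$ be the $\lceil\beta n\rceil$-th smallest value of $\tau_{-i}$ among them. We claim that, for regular $c\in X_j$,
$$u_i(c)\text{ near and }u_i(c)<u\quad\Longrightarrow\quad\tau_{-i}(c)\le r_i(u).\tag{14}$$

Suppose first that $u_i(c)=u-1$ and that the conclusion fails. Then $\lceil\beta n\rceil$ regular pairs of $Y_j$ from slot $u$ are resolved before $c$ in play $-i$. By (S$_{j+1}$), they precede it by at most $180\rho\le k^{j+2}$ stages. Their records agree with the word of a report containing $c$. Thus $c$ is exposed in play $-i$, a contradiction. This also shows that $r_i$ is nondecreasing on full near slots, which gives (14) in general.

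Call a regular $c\in X_j$ *central* if both of its slots are near. By (S$_{j+1}$), this holds whenever $|t_i(c)|\le11\rho$ for some $i$. Call a central $y\in Y_j$ a *pivot* if both of its slots are full and
$$\tau_{-i}(y)\ge r_i(u_i(y))\quad\text{for }i=1,2.$$
In each full near slot of play $i$, fewer than $\beta n$ regular pairs of $Y_j$ violate the inequality for $i$. By (14), **no central pair lies in an earlier slot than a pivot in one play and in a later slot in the other.**

At most $2(80k+1)\beta n+2.02n\le2\cdot10^{-5}kn$ central pairs of $Y_j$ are not pivots. The term $2.02n$ accounts for the two slots that may be cut short by the stopping times.

Fix $i$. On either side of $\tau_i(f)$, consider the slots lying strictly between distances $\rho/(2\cdot10^4)$ and $\rho/10^4$. They are full by the choice of $f$, and they contain at least $4\cdot10^{-5}kn$ central pairs of $Y_j$. Hence there is a pivot in this range on each side. Call the slots of play $i$ from one of these pivots to the other *inner*.

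Take two pivots in inner slots whose indices differ by $x\ge1$ in play $i$, and by $x'\ge0$ in play $-i$. A regular pair of $Y_j$ whose slot is strictly between theirs in one play is central. Its slot is therefore weakly between theirs in the other play. Counting these pairs gives $0.98(x'-1)\le1.01(x+1)$, and hence
$$x'\le2x+2.\tag{15}$$
If no pivot lies strictly between them in play $i$, counting violations gives
$$0.98(x-1)\le\beta(x-1)+\beta(x'+1)\le\beta(3x+2),$$
so $x=1$. Thus every inner slot contains a pivot.

Finally, let $c\in X_j$ be regular with $|t_i(c)|\le40k^j$. Choose pivots in the two slots immediately outside the range spanned by $u_i(c)$ and $u_i(f)$. These slots are inner for large $k$, and $x\le|t_i(c)|/k^j+3$. In play $-i$, the slots of $c$ and $f$ lie weakly between those of the pivots. By (15),
$$|t_{-i}(c)|\le(2x+3)k^j\le2|t_i(c)|+9k^j.$$
This proves (S$_j$).

*Step 6: The contradiction.* At least $0.98n_0$ regular pairs of $G_0$ are resolved at stage $\tau_1(f)$ of play 1. By (S$_0$), they occupy at most 21 stages of play 2. At least $0.04n_0$ of them therefore share a stage in both plays.

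Each signer names one vertex per stage, so all these pairs record the same vertex $\alpha_1$ for Player 1 and the same vertex $\alpha_2$ for Player 2. By (c), $\alpha_2$ is heavy at the shared stage of play 1, so $\alpha_1$ beats $\alpha_2$. Likewise, play 2 shows that $\alpha_2$ beats $\alpha_1$. This contradiction proves (13).

*Step 7: The loss.* The sets $Z_i$ were defined without reference to a loss, so we may set
$$L(s)=\min\{D,\,d(s,Z_1)\}.$$
This function is $1$-Lipschitz with values in $[0,K]$. It vanishes on $Z_1$ and equals $D$ on $Z_2$.

The stages in $[T/1000,T]$ carry more than $0.98$ of the total discount weight. From the blank state, Player 1 can therefore hold any decentralized opponent to $0.04D/(1-\gamma)$ by signing. Similarly, Player 2 can obtain $0.96D/(1-\gamma)$. In every decentralized profile, some player thus gains at least $0.46D/(1-\gamma)$ by deviating. A best response to a stationary policy solves a discounted Markov decision process, so the deviation may be taken stationary.

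Finally, $K<2^{\lceil k/B\rceil}N$ and $k/B\le C\log(1/\delta)/\log m$. Hence
$$\frac{0.46D}K\ge0.23\,k^{-14}\,\delta^{C/\log m}>\frac{\delta^{C/\log m}}{\log^C(1/\delta)}.\qquad∎$$
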